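# The Zero-Error Adaptive Complexity of Maximizing a Submodular Function from Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer showed that $\tilde\Theta(\log n)$ batches of samples are needed, and are enough, to approximately maximize a monotone submodular function on $n$ elements under a cardinality constraint $k$. Their result concerns the realizable case, where every label is correct. We ask how far it extends when an adversary may rewrite an $\eta$ fraction of the labels in each batch. Batches have polynomial size, and computation between batches is unrestricted.

Our main result is a tight answer for *zero-error* algorithms, which may use randomness but never return a bad solution. For $k\le n/4$ and $0<\eta\le10^{-3}$, the number of rounds needed for a constant factor approximation is
$$\tilde\Theta\left(1+\min\left\{\left(\frac{\eta n}{k}\right)^2,\ \frac{\eta n}{\sqrt k}\right\}\right).$$

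- We give a zero-error $(1-1/e-\epsilon)$-approximation with this many rounds in expectation.
- We prove that every zero-error constant factor approximation needs this many rounds, even on an execution in which no label is actually corrupted.

Algorithms that may err with constant probability need $\Omega(\eta n/k)$ rounds. We match this bound up to logarithmic factors when $\eta$ is at most a small constant and at most $k^{3/2}/(n\log^6 n)$. For both kinds of algorithms, and $\eta\le 10^{-3}$, polylogarithmic adaptivity is possible exactly when $\eta=\tilde O(k/n)$.

## 1 Introduction

This paper studies whether submodular maximization remains parallelizable when some of the data is wrong. The problem is to find a set of at most $k$ elements of a ground set $N$, $|N|=n$, that approximately maximizes a monotone submodular function $f$ with $f(\emptyset)=0$.

Balkanski and Singer [BS18] introduced the *adaptive complexity* of this problem, which counts rounds of polynomially many parallel queries. They gave a constant factor approximation in $O(\log n)$ rounds and a lower bound of $\Omega(\log n/\log\log n)$ rounds. The approximation was later improved to $1-1/e-\epsilon$ [BRS19, EN19, FMZ19].

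The learning interpretation in [BS18] is stated only for the realizable case. Its motivating applications include crowdsourcing and physical experiments, where a batch of answers typically contains outliers.

### 1.1 Adaptivity with corrupted labels

**Definition.** *In an **$\eta$-corrupted round**, the algorithm submits a list of $\mathrm{poly}(n)$ sets, with repetitions allowed, and receives a label for each entry $S$. The label is $f(S)$ on all but at most an $\eta$ fraction of the entries. The wrong labels are chosen by an adversary who knows $f$, the history, and the list.*

A *zero-error* $\alpha$-approximation always returns a feasible set of value at least $\alpha\,\mathtt{OPT}$. We count its expected number of rounds. Deterministic algorithms are a special case. A *bounded-error* algorithm must succeed with probability at least $1/2$ within a fixed number of rounds. In both cases we restrict only the queries, and not the computation between rounds.

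### 1.2 The adaptivity landscape under corruption

A batch of fewer than $1/\eta$ queries is answered correctly. Splitting the $O(n)$ queries of the algorithm of [FMZ19] into such batches gives $O(\log n+\eta n)$ rounds, which loses almost all parallelism.

Larger batches are risky. If a batch measures the marginal contribution of every element, the adversary can misreport any $\eta n$ of them, possibly including the whole optimal solution. Repetition does not help, because the adversary's budget grows with the batch. For additive functions one can spread each element over many queries, as in an error-correcting code. For submodular functions, the elements in a query interfere with each other.

*How many rounds does submodular maximization need when an $\eta$ fraction of every batch may be wrong?*

### 1.3 Main result

Throughout, $k\le n/4$ and $\eta>0$. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in $n$. Let
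$$\Phi=1+\min\{(\eta n/k)^2,\ \eta n/\sqrt k\}.$$

**Theorem 1.** *For every constant $\epsilon>0$ and every $\eta\le10^{-3}$, there is a zero-error $(1-1/e-\epsilon)$-approximation that uses $\tilde O(\Phi)$ $\eta$-corrupted rounds in expectation.*

**Theorem 2.** *For every constant $\alpha>0$, every zero-error $\alpha$-approximation needs $\tilde\Omega(\Phi)$ $\eta$-corrupted rounds.*

For example, if one label in a thousand may be wrong and $k=\sqrt n$, the zero-error adaptive complexity is $\tilde\Theta(n^{3/4})$. Allowing error does not restore logarithmic adaptivity, although it can save a square root.

**Theorem 3.** *(a) Every bounded-error $\alpha$-approximation needs at least $\alpha\eta n/(40k)$ rounds.*

*(b) For every constant $\epsilon>0$ there is a constant $\eta_0>0$ with the following property. If $\eta\le\min\{\eta_0,\ k^{3/2}/(n\log^6n)\}$, then $\tilde O(1+\eta n/k)$ rounds give a $(1-1/e-\epsilon)$-approximation with probability $1-o(1)$.*

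| Corruption rate | Zero error | Bounded error |
|---|---|---|
| $\eta\lesssim k/n$ | polylogarithmic | polylogarithmic |
| $k/n\lesssim\eta\le k^{3/2}/(n\log^6 n)$ | $\tilde\Theta((\eta n/k)^2)$ | $\tilde\Theta(\eta n/k)$ |
| larger $\eta$ | $\tilde\Theta(\eta n/\sqrt k)$ | $\Omega(\eta n/k)$ and $\tilde O(\eta n/\sqrt k)$ |

*Table 1: Rounds for a constant factor approximation, when $\eta$ is at most a small constant. The bottom right entry remains open.*

### 1.4 Adaptive sampling beyond the realizable case

Zero error has a direct meaning when no true function is assumed to generate the data. It says that the output is good for *every* monotone submodular function that explains a $1-\eta$ fraction of each batch.

Our lower bounds hold for queries, so they hold for adaptive sampling. Conversely, a list of queries can be simulated by sampling from it many times and taking the majority label of each set. Once every empirical frequency is at least $2/3$ of its expectation, which the learner can check, this increases $\eta$ by a factor of at most 3.

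### 1.5 Technical overview

Both main bounds come from one quantity. Over $c$ steps from a typical set of size about $k$, a submodular function deviates from an additive one by about $(c/k)^2\,\mathtt{OPT}$. This equals the value $\mathtt{OPT}/s$ of one of $s$ equally valuable elements when $c=k/\sqrt s$.

**The algorithm.** On a random group of $c$ elements, the function is additive enough for an error-correcting code to recover all marginal contributions to this accuracy. With overlapping groups, the adversary can misreport only $O(\eta n/c)$ elements. We combine all group sizes. Small groups give accuracy, and large groups protect the most valuable elements.

**Hardness.** We label the queries by a function of the cardinality alone. We then plant a valuable set of $s$ elements and subtract a correction that cancels its effect *exactly* on most queries. The correction interpolates between the queried sets, and is smooth enough to preserve submodularity. As a result, a query is affected by only $\tilde O(k/\sqrt s)$ potential planted elements, however many elements it contains. Optimizing $s$ gives the bound.

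### 1.6 Paper organization

Section 2 proves Theorem 1. Section 3 proves Theorems 2 and 3(a). Appendix A discusses related work and the sources of our tools, and Appendix B proves Theorem 3(b).

## 2 The Zero-Error Adaptive Complexity is $\tilde O(\Phi)$

We write $f_X(B)=f(X\cup B)-f(X)$, $z(B)=\sum_{a\in B}z_a$, and $x_+=\max\{x,0\}$. We assume that $n$ is large and that $\eta\le10^{-3}$.

If $k<\log^7n$, we run the greedy algorithm with uncorrupted batches. This takes $O(k(1+\eta n))=\tilde O(1+\eta n/k)$ rounds, which is within the bounds of Theorems 1 and 3(b). So assume $k\ge\log^7n$.

### 2.1 Testing a group

For each $c$, fix a list $\mathcal B_c$ of $\mathrm{poly}(c)$ subsets of $[c]$ with the following property:

$(*)$ For all $z\in\mathbb R^c$ and $a\in[c]$, more than a quarter of the sets $B\in\mathcal B_c$ satisfy $|z(B)|\ge|z_a|/2$.

To see that such a list exists, pair each $B$ with $B\triangle\{a\}$. This shows that at least half of all subsets satisfy the inequality. The inequalities define unions of two halfspaces, a class of VC dimension $O(c)$. By uniform convergence [VC71], a random list has property $(*)$ with positive probability.

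Let $G$ be a group of at most $c$ elements, disjoint from $X$. Identify $G$ with a subset of $[c]$ and intersect each $B\in\mathcal B_c$ with $G$. The *test of $G$ with tolerance $\tau$* queries, for each $B$, the four sets
$$X,\qquad X\cup B,\qquad X\cup(G\setminus B),\qquad X\cup G.$$
From their labels it computes the interval
$$I_B=[\,f_X(G)-f_X(G\setminus B),\ f_X(B)\,].$$
It reports any $\hat w\in\mathbb R^G$ such that, for at least $7/8$ of the sets $B$, the computed interval has length at most $\tau$ and contains $\hat w(B)$. If there is no such vector, it reports nothing.

A group is *clean* if at most $1/32$ of its labels are wrong, and *dirty* otherwise. Its *defect* is $\mathrm{def}_X(G)=\sum_{a\in G}f_X(a)-f_X(G)\ge0$.

**Lemma 1.** *Let $G$ be clean. Any reported vector satisfies $|\hat w_a-f_X(a)|\le2\tau$ for all $a\in G$. If $\mathrm{def}_X(G)\le\tau$, then a vector is reported.*

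*Proof.* Order $G$ with $a$ first. Let $w_x$ be the marginal contribution of $x$ to the union of $X$ and the predecessors of $x$. Then $w_a=f_X(a)$ and $w(G)=f_X(G)$, and submodularity gives $w(B)\le f_X(B)$ for all $B$. Applying this to $B$ and $G\setminus B$ shows that $w(B)$ lies in the true interval $I_B$.

At least $7/8$ of the intervals are computed correctly. So a reported vector satisfies $|w(B)-\hat w(B)|\le\tau$ for at least $3/4$ of the sets, and $(*)$ gives $|w_a-\hat w_a|\le2\tau$.

A true interval has length $f_X(B)+f_X(G\setminus B)-f_X(G)\le\mathrm{def}_X(G)$. If the defect is at most $\tau$, then $w$ itself can be reported. □

Adding a random block of random size makes defects small.

**Lemma 2.** *Let $c\le b\le k$ and $|S|\ge4b$. Draw $j$ uniformly from $\{b,\dots,2b-1\}$, and then a uniform $j$-subset $R$ of $S$. Let $G\subseteq S\setminus R$ be uniform given its size, where the size is at most $c$ and is independent of $R$ given $j$. Then $\mathbb E[\mathrm{def}_{X\cup R}(G)]\le c^2\,\mathtt{OPT}/b^2$.*

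*Proof.* Order $S$ at random. Let $\Delta_i$ be the expected marginal contribution of element $i+1$ to the union of $X$ and the first $i$ elements. This sequence is nonnegative and nonincreasing, so $\Delta_b\le\mathtt{OPT}/b$.

Given $j$ and $|G|$, the expected defect is $\sum_{i=0}^{|G|-1}(\Delta_j-\Delta_{j+i})\le c(\Delta_j-\Delta_{j+c})$. The average of this over $j$ telescopes to at most $c^2\Delta_b/b$. □

### 2.2 Voting

We use two schedules to test a pool $S$ of $m\ge20c$ elements in groups of size at most $c$. Every group receives the same number of queries.

- **Serial schedule.** Partition $S$ at random into $\lceil m/c\rceil$ groups, and test at most $\lfloor1/(32\eta)\rfloor$ groups per round. All groups are clean, and the number of rounds is $O(1+\eta n/c)$.
- **Parallel schedule.** Take a prime $q\in[m,2m]$ and a random injection $S\to\mathbb Z_q$. The groups are the preimages of the progressions $\{xi+y:0\le i<c\}$, over all $x\ne0$ and all $y$. Test them in one round. At most a $32\eta$ fraction of them are dirty.

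**Lemma 3.** *Mark a $\delta$ fraction of the groups.*

1. *In either schedule, at most $12\delta m$ elements have more than a sixth of their groups marked.*
2. *In the parallel schedule, if $\delta\le1/25$, at most $12\delta m/c$ elements have at least a third of their groups marked.*

*Proof.* Sum, over the elements, the fraction of their groups that are marked. In both schedules the sum is at most $2\delta m$, which gives the first claim.

In the parallel schedule, an element lies in a fraction $\pi=c/q\le1/20$ of the groups, and a pair lies in a fraction at most $\pi^2$. Take any $w$ of the elements counted in the second claim, with $w\pi\le1/3$. Inclusion-exclusion gives
$$\delta\ge w\pi/3-w^2\pi^2/2\ge w\pi/6.$$
If there were more than $1/(3\pi)$ such elements, we could choose $w$ with $w\pi>1/3-1/20$, contradicting $\delta\le1/25$. So the inequality applies to all of them together, and their number is at most $6\delta/\pi\le12\delta m/c$. □

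### 2.3 Robust-Sampling

Fix a constant $\epsilon\le1/10$, and let
$$b=\lfloor\epsilon^3k/(20\ln n)\rfloor,\qquad T=k/b,\qquad L=\lceil\log_2n\rceil,\qquad\Lambda=200TL/\epsilon.$$
Given a guess $v$ for $\mathtt{OPT}$, the algorithm alternates between adding random blocks and discarding elements. It obtains each value $f(X)$ exactly, from a batch with a single query.

```
Algorithm 1  ROBUST-SAMPLING(v)
X ← ∅
while f(X) < (1−1/e)v do                              (a phase)
    z ← f(X),  θ ← ((1−3ε)v − z)/k,  S ← N \ X
    while f(X) < z + εv do                            (an iteration)
        if S = ∅ then return "OPT < v"
        if |X| > k − 4b then return X
        if |S| < 4b then move all of S into X
        else
            draw j uniformly from {b, ..., 2b−1}
            move a uniform j-subset R of S into X
            call FILTER(X, S, θ)
return X
```

Note that $0<\theta\le v/k$, and that a run calls the filter at most $T$ times. A call starts with a pool of size $m\ge2b$. It may move at most $\epsilon b/2$ pool elements into $X$, producing $X'$, and it discards a set $D$ from the pool. We call it

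- *sound* if $\sum_{a\in D}(f_{X'}(a)-\theta-\epsilon v/k)_+\le\epsilon v/T$;
- *effective* if at most $\epsilon m$ elements with $f_X(a)\le\theta$ remain in the pool.

**Lemma 4.** *If all calls are sound, then an answer "$\mathtt{OPT}<v$" is true. Suppose that each call is effective with probability at least $1-1/(4T)$, over $R$ and its own coins and given the past. Then with probability at least $1/2$, the run either answers "$\mathtt{OPT}<v$" or returns $X$ with $f(X)\ge(1-1/e-4\epsilon)v$.*

*Proof.* When the run answers "$\mathtt{OPT}<v$", every element outside $X$ has been discarded in the current phase. By soundness and submodularity, any $k$ elements have total marginal contribution at most $k\theta+2\epsilon v$ to $X$. Hence
$$\mathtt{OPT}\le f(X)+k\theta+2\epsilon v<z+k\theta+3\epsilon v=v.$$

For the second claim, consider an iteration that starts with a pool of size $m_0$, and draw $R$ one element at a time. Call a pool element *heavy* if its current marginal contribution exceeds $\theta$. Call a draw *good* if the drawn element is heavy or fewer than $(1-2\epsilon)m_0$ elements are heavy. Each draw is good with conditional probability at least $1-2\epsilon$. By Azuma's inequality, at least $(1-3\epsilon)j$ draws are good, except with probability $e^{-2\epsilon^2b}\le1/(4T)$.

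With probability at least $1/2$, this holds in every iteration and every call is effective. Assume so. The number of heavy elements never increases during the draws, so there are two cases.

- At least $(1-2\epsilon)m_0$ elements are heavy after $R$ is added. Then $R$ contributed at least $(1-3\epsilon)j\theta$, and we call the iteration *efficient*.
- Otherwise, the filter leaves at most $(1-\epsilon)m_0$ elements in the pool.

There are at most $1/\epsilon$ phases, and each has at most $2\ln n/\epsilon$ iterations that are not efficient. These iterations add at most $8b\ln n/\epsilon^2\le0.4\epsilon k$ elements outside the filter. All calls to the filter add at most $0.5\epsilon k$ elements. So if $|X|>k-4b$, the efficient blocks contain at least $(1-\epsilon)k$ elements.

The gap $((1-3\epsilon)v-f(X))_+$ is always at most $k\theta$. An efficient block of size $j$ therefore multiplies it by at most $e^{-(1-3\epsilon)j/k}$. It follows that
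$$f(X)\ge(1-3\epsilon)(1-e^{-1+4\epsilon})v\ge(1-1/e-4\epsilon)v.$$
A set returned on the last line has value at least $(1-1/e)v$. □

### 2.4 The full algorithm

It remains to describe the filter. Let $\tau(c)=\Lambda vc^2/b^2$. Let $c_{\min}$ be the largest power of two with $4\tau(c_{\min})\le\epsilon v/k$, so that $c_{\min}=\Theta(\sqrt k/\log^2n)$. Let $c_{\max}$ be the largest power of two $c\ge c_{\min}$ with
$$c\le b/10\qquad\text{and}\qquad6400\,\eta n\,\tau(c)/c\le\epsilon v/T.$$
If there is none, let $c_{\max}=c_{\min}$. The *scales* are the powers of two from $c_{\min}$ to $c_{\max}$.

At each scale $c$, the filter tests the pool with tolerance $\tau(c)$. It uses the serial schedule at $c_{\max}$ and the parallel schedule at all other scales. An element $a$ *passes* scale $c$ if at least half of its groups report $\hat w_a\le\theta+2\tau(c)$. The filter discards the elements that pass every scale, and leaves $X$ unchanged.

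**Lemma 5.** *The filter takes $\tilde O(\Phi)$ rounds and is always sound. If $\mathtt{OPT}\le2v$, it is effective with probability at least $1-1/(4T)$.*

*Proof.* We have $c_{\max}=\tilde\Omega(\max\{\sqrt k,\ \min\{k,\ k^2/(\eta n)\}\})$. The number of rounds is therefore $O(L+\eta n/c_{\max})=\tilde O(\Phi)$.

*Soundness.* Let $W_c$ be the set of elements with at least a third of their groups dirty at scale $c$. Lemma 3 gives $|W_c|\le400\eta m/c$, and $W_{c_{\max}}$ is empty.

For a discarded element $a$, let $c$ be the smallest scale with $a\notin W_c$. Some clean group at that scale reports $\hat w_a\le\theta+2\tau(c)$, so Lemma 1 gives $f_X(a)\le\theta+4\tau(c)$. If $c=c_{\min}$, then $a$ contributes nothing to the sum that defines soundness. Otherwise $a\in W_{c/2}$. The sum is thus at most
$$\sum_{c>c_{\min}}4\tau(c)\,|W_{c/2}|\le\sum_{c>c_{\min}}3200\,\eta n\,\tau(c)/c\le\epsilon v/T.$$
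The last step holds because the sum is either empty or geometric, with its last term controlled by the choice of $c_{\max}$.

*Effectiveness.* Call a group *defective* if its defect exceeds $\tau(c)$, and let $\delta_c$ be the fraction of defective groups at scale $c$. Lemma 2 and Markov's inequality give $\mathbb E[\delta_c]\le2/\Lambda$.

By Lemma 1, an element with $f_X(a)\le\theta$ passes scale $c$ unless it lies in $W_c$ or more than a sixth of its groups are defective. Over all scales, the first exception covers at most $800\eta m/c_{\min}\le\epsilon m/2$ elements. The second covers at most $12m\sum_c\delta_c$ elements, by Lemma 3. This exceeds $\epsilon m/2$ with probability at most $48L/(\epsilon\Lambda)<1/(4T)$. □

*Proof of Theorem 1.* Query $v=f(N)$, and return $\emptyset$ if $v=0$. Otherwise run Algorithm 1 repeatedly:

- If it answers "$\mathtt{OPT}<v$", replace $v$ by $(1-\epsilon)v$.
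- If it returns $X$ with $f(X)\ge(1-1/e-4\epsilon)v$, output $X$.
- In any other case, keep $v$.

Every answer "$\mathtt{OPT}<v$" is true, so $\mathtt{OPT}\le v/(1-\epsilon)$ at all times. The output is therefore always a $(1-1/e-5\epsilon)$-approximation.

Since $f(N)\le n\,\mathtt{OPT}$, the guess decreases $O(\log n)$ times. By Lemmas 4 and 5, each run decreases it or produces the output with probability at least $1/2$. Each run takes $\tilde O(\Phi)$ rounds. Rescaling $\epsilon$ completes the proof. □

## 3 The Zero-Error Adaptive Complexity is $\tilde\Omega(\Phi)$

In this section $\alpha\in(0,1]$ and $\eta\in(0,1)$ are arbitrary. Let
$$t=\lceil9k/\alpha\rceil\le10k/\alpha,\qquad\mu(x)=(1-x/t)_+^2,\qquad g(S)=1-\mu(|S|).$$
All queries will be labeled by $g$. Every feasible set $A$ has $g(A)\le2k/t<\alpha/4$.

### 3.1 The masking lemma

For distinct $x,y\notin S$, write $\partial_xP(S)=P(S\cup\{x\})-P(S)$ and $\partial_{xy}=\partial_x\partial_y$. The factor $\mu$ hides large queries, as the masking terms of [BRS17, BS18] do. Its strict convexity also lets us make perturbations that are not themselves submodular.

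**Lemma 6.** *Let $\beta\ge0$. Suppose that $P(\emptyset)=1$ and that, everywhere,*
$$P\ge\beta,\qquad\partial_xP\le\frac{\beta}{8t},\qquad\partial_{xy}P\ge-\frac{\beta}{2t^2}.$$
*Then $f(S)=1-\mu(|S|)P(S)$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* All differences of $f$ vanish when $|S|\ge t$. Let $|S|<t$ and $\mu_i=\mu(|S|+i)$. Then $\mu_0-\mu_1\ge2\mu_1/t$, $\ 0\le\mu_1-\mu_2\le2/t$, and $\mu_2-2\mu_1+\mu_0\ge1/t^2$. Therefore
$$\partial_xf=(\mu_0-\mu_1)P-\mu_1\partial_xP\ge0,$$
and
$$-\partial_{xy}f=(\mu_2-2\mu_1+\mu_0)P-(\mu_1-\mu_2)(\partial_xP+\partial_yP)+\mu_2\partial_{xy}P\ \ge\ \frac\beta{t^2}-\frac\beta{2t^2}-\frac\beta{2t^2}=0.\qquad\square$$

Taking $P=1$ shows that $g$ is monotone and submodular. The next simplest choice plants a single element.

*Proof of Theorem 3(a).* For $a\in N$, let $f^a(S)=1-\mu(|S|)\mathbf 1[a\notin S]$. By Lemma 6 with $\beta=0$, this function is monotone and submodular. Its optimum is 1, and it differs from $g$ only on sets of size less than $t$ that contain $a$. The adversary labels a batch by $g$ whenever its budget allows.

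Fix the coins of an $r$-round algorithm and consider its execution on the labels $g$. In each batch, at most $t/\eta$ choices of $a$ make $f^a$ and $g$ differ on more than an $\eta$ fraction of the entries. So for all but $k+rt/\eta$ choices of $a$, the execution on $f^a$ is the same and its output misses $a$. The output then has value less than $\alpha$.

For uniform $a$, the success probability is at most $(k+rt/\eta)/n$. For this to reach $1/2$, we need $r\ge\eta n/(4t)$. □

In this argument a query can detect the planted element at any of $t$ positions. We now reduce that number.

### 3.2 The interpolation construction

Fix any collection of $Q$ queries, and let $\lambda=\max\{6,\lceil\log_2(Q+1)\rceil\}$. Let $\mathcal Z$ consist of $\emptyset$ and the queried sets of size less than $t$, so that $|\mathcal Z|\le2^\lambda$. For an integer $1\le s\le k$, put
$$c=1600\lambda^2t/\sqrt s.$$

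For *every* $S\subseteq N$, define a distribution $\pi_S$ on $\mathcal Z$ by inverse distance weighting:
$$\pi_S(Z)\ \propto\ (c+|S\triangle Z|)^{-(\lambda+1)},\qquad p_a(S)=\Pr_{Z\sim\pi_S}[a\in Z].$$
The number $p_a(S)$ predicts whether $a\in S$ from the queries near $S$.

We round this prediction with a twice continuously differentiable function $\chi:[0,1]\to[0,1]$. It equals 0 on $[0,1/3]$, equals 1 on $[2/3,1]$, and satisfies $|\chi'|\le6$ and $|\chi''|\le54$. On the middle interval one can take $\chi(p)=6u^5-15u^4+10u^3$ with $u=3p-1$.

For a planted set $O$ of size $s$, define
$$\psi(S)=\sum_{a\in O}\chi(p_a(S)),\qquad f^O(S)=1-\mu(|S|)\left(1-\frac{|S\cap O|-\psi(S)}{2s}\right).$$

Say that $a$ is *visible* at $S\in\mathcal Z$ if $\chi(p_a(S))\ne\mathbf 1[a\in S]$. The set $V(S)$ of visible elements does not depend on $O$. Two facts are immediate:

- If $|S|\ge t$, then $f^O(S)=g(S)$.
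- If $S\in\mathcal Z$ and $V(S)\cap O=\emptyset$, then $f^O(S)=g(S)$, even if $S$ contains many elements of $O$.

Let $\rho(S)=c+\min_{Z\in\mathcal Z}|S\triangle Z|$.

**Lemma 7.** *For every $S\subseteq N$, we have $\mathbb E_{Z\sim\pi_S}[c+|S\triangle Z|]\le3\rho(S)$. For $S\in\mathcal Z$, we have $|V(S)|\le6c$.*

*Proof.* Write $\rho=\rho(S)$. The sets $Z$ with $c+|S\triangle Z|\le2\rho$ contribute at most $2\rho$ to the expectation. The normalizing constant of $\pi_S$ is at least $\rho^{-(\lambda+1)}$. So every other set contributes at most $(2\rho)^{-\lambda}\rho^{\lambda+1}=2^{-\lambda}\rho$. This proves the first claim.

If $S\in\mathcal Z$, then $\rho=c$, and
$$\sum_{a\in N}\big|p_a(S)-\mathbf 1[a\in S]\big|=\mathbb E|S\triangle Z|\le2c.$$
Each visible element contributes more than $1/3$ to this sum. □

The function $f^O$ must be submodular at all sets, including those far from every query. At such sets many of the predictions $p_a$ can be undecided, but they also change more slowly. The next lemma shows that these two effects balance.

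**Lemma 8.** *Suppose that $O\cap V(\emptyset)=\emptyset$ and*
$$|O\cap(Z\triangle Z')|\le3\lambda+|Z\triangle Z'|/c\qquad\text{for all }Z,Z'\in\mathcal Z.\tag{1}$$
*Then $f^O$ is monotone and submodular, and $f^O(\emptyset)=0$.*

*Proof.* Fix $S$ and distinct $x,y\notin S$. Let $\rho=\rho(S)\ge c$ and $\kappa=3\lambda/\rho\le1/24$.

*Each prediction is smooth.* The distances from $Z$ to $S$, $S\cup\{x\}$, $S\cup\{y\}$ and $S\cup\{x,y\}$ are the corner values of an affine function $d_Z(u,w)=|S\triangle Z|\pm u\pm w$ on $[0,1]^2$. Extend $\pi$ and $p_a$ to this square using the log-weights $\ell_Z=-(\lambda+1)\ln(c+d_Z)$.

Since $c+d_Z\ge\rho-2\ge\rho/2$, the partial derivatives satisfy $|\ell_u|,|\ell_w|\le\kappa$ and $|\ell_{uw}|\le\kappa^2$. Let $I=\mathbf 1[a\in Z]$. Differentiating, with moments taken under $\pi$, gives
$$(p_a)_u=\mathrm{Cov}(I,\ell_u),$$
$$(p_a)_{uw}=\mathrm{Cov}(I,\ell_{uw})+\mathbb E\big[(I-p_a)(\ell_u-\mathbb E\ell_u)(\ell_w-\mathbb E\ell_w)\big].$$
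So in absolute value, the first derivatives of $p_a$ are at most $\kappa$ and its mixed derivative is at most $2\kappa^2$. By the chain rule and integration over the square,
$$|\partial_x\chi(p_a(S))|\le6\kappa,\qquad|\partial_{xy}\chi(p_a(S))|\le66\kappa^2.$$
The first of these bounds uses only the edge $w=0$, so it does not require a second element $y$.

*Few predictions matter.* On the square, $p_a$ stays within $2\kappa\le1/12$ of $p_a(S)$. Both differences therefore vanish unless $p_a(S)\in[1/4,3/4]$.

Draw $Z,Z'$ independently from $\pi_S$. An element with $p_a(S)\in[1/4,3/4]$ lies in $Z\triangle Z'$ with probability at least $3/8$. Lemma 7 gives $\mathbb E|Z\triangle Z'|\le6\rho$. By (1), the number of such elements in $O$ is at most
$$\tfrac83(3\lambda+6\rho/c)\le11\lambda\rho/c.$$

*Conclusion.* Multiplying the bounds,
$$|\partial_x\psi|\le\frac{198\lambda^2}{c}\le\frac s{8t},\qquad|\partial_{xy}\psi|\le\frac{6534\lambda^3}{c\rho}\le\frac s{2t^2}.$$
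Let $P(S)=1-(|S\cap O|-\psi(S))/(2s)$. Then $P\ge1/2$, and $P(\emptyset)=1$ because $O\cap V(\emptyset)=\emptyset$. The function $|S\cap O|$ is additive and nondecreasing, so Lemma 6 applies with $\beta=1/2$. □

### 3.3 Hiding the planted set

Let $\gamma=\eta n/(115200\,\lambda^2t)$.

**Lemma 9.** *Suppose that the $Q$ queries form $r$ nonempty batches, and that*
$$36\lambda\le s\le\min\{k,\gamma^2\},\qquad r\le\gamma\sqrt s/\lambda.$$
*Then for every feasible set $A$ there is a monotone submodular function $f$ such that $f(A)<\alpha\,\mathtt{OPT}$ and $f$ agrees with $g$ on at least a $1-\eta$ fraction of every batch.*

*Proof.* The hypotheses give
$$sc\le\eta n/72,\qquad r\le\eta n/(72\lambda c),\qquad t\le n/144.$$

*Elements to avoid.* Let $e_i(a)$ be the fraction of the entries of batch $i$ that lie in $\mathcal Z$ and at which $a$ is visible. Lemma 7 gives $\sum_ae_i(a)\le6c$. Hence at most $18\lambda cr/\eta\le n/4$ elements have $e_i(a)>\eta/(3\lambda)$ for some $i$.

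Remove these elements from $N$, together with $A$ and $V(\emptyset)$. Since $|A|\le n/144$ and $|V(\emptyset)|\le n/12$, at least $n/2$ elements remain. Let $O$ be a uniform $s$-subset of the remaining elements.

*Concentration.* We use the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$ variables and $h\ge6\,\mathbb EY$, then $\Pr[Y\ge h]\le2^{-h}$. The bound also holds for sampling without replacement [Hoe63].

For batch $i$, take $Y=(3\lambda/\eta)\sum_{a\in O}e_i(a)$. Then $\mathbb EY\le36\lambda sc/(\eta n)\le\lambda/2$. So, except with probability $2^{-3\lambda}$,
$$\sum_{a\in O}e_i(a)\le\eta.\tag{2}$$
Similarly, for each pair $Z,Z'\in\mathcal Z$, except with probability $2^{-3\lambda}$,
$$|O\cap(Z\triangle Z')|\le3\lambda+12s|Z\triangle Z'|/n.\tag{3}$$
There are at most $2^\lambda+2^{2\lambda}$ conditions, so some $O$ satisfies all of them. Fix such a set and let $f=f^O$.

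*The function fits the labels.* Since $12s/n\le1/c$, condition (3) implies (1). So $f$ is monotone and submodular by Lemma 8. It differs from $g$ at a query only if an element of $O$ is visible there. By (2), this happens on at most an $\eta$ fraction of each batch.

*The output is bad.* Taking $Z'=\emptyset$ in (3) gives $|O\cap Z|\le3\lambda+12st/n\le s/6$ for all $Z\in\mathcal Z$. Since $\chi(p)\le3p$,
$$\psi(O)\le3\,\mathbb E_{Z\sim\pi_O}|O\cap Z|\le s/2.$$
Hence $\mathtt{OPT}\ge f(O)\ge(s-\psi(O))/(2s)\ge1/4$. On the other hand, $A\cap O=\emptyset$ and $\psi\ge0$, so $f(A)\le g(A)<\alpha/4$. □

We obtain the following more general form of Theorem 2.

**Theorem 4.** *Run a zero-error $\alpha$-approximation for $\eta$-corrupted rounds on $g$, with no corrupted labels. Every execution of positive probability, with $r$ rounds and $Q$ queries in total, satisfies*
$$r=\Omega\left(\frac1{\log^5(Q+2)}\cdot\min\left\{\left(\frac{\alpha\eta n}k\right)^2,\ \frac{\alpha\eta n}{\sqrt k}\right\}\right).$$

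*Proof.* Suppose that a monotone submodular $f$ agrees with $g$ on a $1-\eta$ fraction of every batch of the execution. Then the same execution has positive probability on $f$, against the adversary that answers by $g$ whenever it can. So the output must be an $\alpha$-approximation for $f$.

Applied to the functions $f^a$ of Section 3.1, this gives $k+rt/\eta\ge n$. Hence $r\ge1$ and $r=\Omega(\alpha\eta n/k)$. The first bound proves the theorem when $\gamma^2<36\lambda$, since the claimed quantity is then $O(1)$. The second proves it when $k<36\lambda$.

Otherwise take $s=\lfloor\min\{k,\gamma^2\}\rfloor\ge36\lambda$. By Lemma 9,
$$r>\gamma\sqrt s/\lambda\ge\min\{\gamma^2,\gamma\sqrt k\}/(2\lambda).$$
It remains to substitute $\gamma=\Theta(\alpha\eta n/(k\lambda^2))$. □

An execution with at most $n$ rounds has $Q=\mathrm{poly}(n)$, and a longer one already has at least $\Phi$ rounds. This proves Theorem 2.

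## References

[BMSC17] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher. Robust submodular maximization: A non-uniform partitioning approach. *ICML*, 2017.

[BRS17] E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. *STOC*, 2017.

[BRS19] E. Balkanski, A. Rubinstein, and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. *SODA*, 2019.

[BS18] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[Che13] M. Cheraghchi. Noise-resilient group testing: Limitations and constructions. *Discrete Applied Mathematics*, 2013.

[CT05] E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 2005.

[DMT07] C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

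[EN19] A. Ene and H. L. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. *SODA*, 2019.

[FMZ19] M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. *SODA*, 2019.

[GKRS20] P. Garg, S. Kale, L. Rohwedder, and O. Svensson. Robust algorithms under adversarial injections. *ICALP*, 2020.

[HaS17] A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[HoS16] T. Horel and Y. Singer. Maximization of approximately submodular functions. *NeurIPS*, 2016.

[KMVV15] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *ACM Transactions on Parallel Computing*, 2015.

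[Kuh21] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*, 2021.

[LFKK22] W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.

[LLV20] W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.

[PR25] B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. *ICML*, 2025.

[She68] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

## Appendix

## A Additional Discussion of Related Work

**Adaptivity and query complexity.** With exact labels, polynomially many rounds are necessary for approximations polynomially close to $1-1/e$ [LLV20]. Our lower bounds hold for every constant approximation. The single planted element in Theorem 3(a) adapts the $\Omega(n/k)$ query lower bounds of [Kuh21, LFKK22]. Those bounds were improved to $\tilde\Omega(n)$ in [PR25]. A near-linear query bound does not limit rounds of polynomial size.

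**Related models.** Earlier work on inexact oracles lets every value carry a small adversarial error [HoS16] or random noise [HaS17]. Other models of robustness delete or inject elements [BMSC17, GKRS20]. We know of no earlier study of adaptivity when a fraction of each batch is labeled arbitrarily.

**Tools.** Algorithm 1 follows the sample-and-filter pattern of [KMVV15, BS18, BRS19, FMZ19]. The group test builds on decoding real linear codes from gross errors [CT05, DMT07]. Voting over overlapping tests, with a small set of misclassified elements, appears in noise-resilient group testing [Che13]. The weights $\pi_S$ are a form of Shepard interpolation [She68].

## B The Bounded-Error Algorithm

We prove Theorem 3(b) by replacing the filter in Algorithm 1. The new test needs only the *variance* of the nonadditive part of $f$ to be small. We use the notation of Section 2, with
$$\Gamma=\log^3n,\qquad\sigma(c)=\Gamma vc/k^{3/2}.$$
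The scales are now the powers of two from 1 to $c_{\max}$, the largest power of two that is at most $k/\Gamma^2$.

### B.1 The regression test

To test a group $G$ at a base set $Y$, query $F(B)=f(Y\cup B)$ for $n^2$ independent uniform subsets $B\subseteq G$. Report the slopes $\hat w$ of any affine function that is within $\sigma$ of at least $7/8$ of the labels. Let $d_a=f_Y(a)-f_{Y\cup(G\setminus\{a\})}(a)$.

**Lemma 10.** *With probability $1-e^{-\Omega(n)}$, the following holds whenever $G$ is clean. Reported slopes satisfy*
$$f_{Y\cup(G\setminus\{a\})}(a)-2\sigma\le\hat w_a\le f_Y(a)+2\sigma,$$
*and slopes are reported if $\sum_{a\in G}d_a^2\le\sigma^2/2$.*

*Proof.* The sets on which an affine function is within $\sigma$ of $F$ form a class of VC dimension $O(|G|)$. With the stated probability, the sample estimates all their measures within $1/32$.

A reported function is then within $\sigma$ of $F$ on more than half of the cube. So for every $a$, it is within $\sigma$ at both ends of some edge in direction $a$. Submodularity gives the bounds on $\hat w_a$.

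Let $\ell$ be the affine function with the same mean as $F$ and with slopes $\mathbb E[\partial_aF]$. The Poincaré inequality on the cube gives
$$\mathbb E(F-\ell)^2\le\tfrac14\sum_a\mathrm{Var}(\partial_aF)\le\tfrac1{16}\sum_ad_a^2\le\sigma^2/32.$$
So $\ell$ misses by more than $\sigma$ on at most $1/32$ of the cube, and hence on at most $3/32$ of the labels. □

### B.2 The filter

Let $h=\lfloor\epsilon b/(4L)\rfloor$. Start with base $Y=X$ and candidates $C=S$. For each scale $c$, in increasing order:

1. If $|C|<\epsilon m/2$, stop and discard nothing.
2. Draw $j$ uniformly from $\{0,\dots,h-1\}$, and move $j$ uniform elements of $C$ into $Y$.
3. Test $C$ with tolerance $\sigma(c)$, using the groups of $L^2$ independent copies of a schedule. Test them serially if $c=c_{\max}$, and in one parallel round otherwise. An element passes if at least half of its groups report $\hat w_a\le\theta+2\sigma(c)$.
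4. Move $h$ uniform elements of $C$ into $Y$. Then remove from $C$ the elements that did not pass.

After the last scale, discard $C$. In all cases set $X'=Y$. The filter adds at most $2hL\le\epsilon b/2$ elements and takes $\tilde O(1+\eta n/k)$ rounds. Lemma 3 applies to the union of the copies, since its proof uses only frequencies.

**Lemma 11.** *Under the hypothesis of Theorem 3(b), the filter is sound with probability $1-O(1/n)$ and effective with probability at least $1-1/(4T)$.*

*Proof.* Assume that the conclusion of Lemma 10 holds for all groups.

*Soundness.* Fix a scale $c$ and a candidate $a$, with $Y$ and $C$ as in step 3. Say that a set $G'$ *lowers* $a$ if $f_{Y\cup G'}(a)\le\theta+4\sigma(c)$. Let $\nu$ be the probability that a uniform $c$-subset of $C$ lowers $a$. Each of the following holds with probability $1-n^{-\omega(1)}$.

- If $\nu\le1/12$, then $G\setminus\{a\}$ lowers $a$ for at most a sixth of the groups $G$ containing $a$. This is Hoeffding's inequality over the $L^2$ copies, each of which has expected fraction at most $\nu$.
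- If $\nu>1/12$, then the block of step 4 lowers $a$. Indeed, the block can be coupled to contain $\lfloor h/c\rfloor\ge L^2$ independent uniform $c$-subsets.

Suppose that $a$ passes and fewer than a third of its groups are dirty. By Lemma 10, $G\setminus\{a\}$ lowers $a$ for more than a sixth of its groups, so the block lowers $a$. Together with Lemma 3, this proves:

$(\dagger)$ After scale $c$, at most $400\eta m/c$ candidates have marginal contribution above $\theta+4\sigma(c)$. After scale $c_{\max}$, none do.

Since $4\sigma(1)\le\epsilon v/k$, the sum that defines soundness is at most
$$\sum_{c\ge2}3200\,\eta n\,\sigma(c)/c\le3200\,L\Gamma\eta nv/k^{3/2}\le\epsilon v/T.$$

*Effectiveness.* At scale 1 all the $d_a$ are zero. At the start of a scale $c\ge2$, let $Y_0$ be the base, and let $H$ be the set of candidates with $f_{Y_0}(a)>\theta+4\sigma(c/2)$. By $(\dagger)$, $|H|\le800\eta m/c$.

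Classify the other candidates by the smallest scale $c'$ with $f_{Y_0}(a)\le\theta+4\sigma(c')$. By $(\dagger)$, class $c'$ has at most $m/c'$ members. Hence
$$\sum_{a\in C\setminus H}f_{Y_0}(a)^2\le2m\theta^2+32m\sum_{c'\le c/2}\sigma(c')^2/c'\le34m(v/k)^2.$$

Let $\varphi_a(i)$ be the expected marginal contribution of $a$ to the union of $Y_0$ and $i$ uniform other candidates. For a fixed group $G$ of the schedule, and given $j$,
$$\mathbb E\big[d_a\mathbf 1[a\in G]\big]\le\frac{2c}{|C|}\big(\varphi_a(j)-\varphi_a(j+c)\big).$$
The average over $j$ telescopes to at most $2c^2f_{Y_0}(a)/(h|C|)$. Since $d_a\le f_{Y_0}(a)$ and $|C|\ge\epsilon m/2$,
$$\mathbb E\sum_{a\in G\setminus H}d_a^2=O\left(\frac{c^2v^2}{hk^2}\right)=O\left(\frac{\sigma(c)^2}{\log^4n}\right).$$

Call $G$ *defective* if this sum exceeds $\sigma(c)^2/2$. The expected fraction of defective groups is at most $1/\Lambda$. By Lemma 3 and Markov's inequality, except with probability $0.24/T$, at most $\epsilon m/4$ elements have more than a sixth of their groups defective at some scale.

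Next, mark the groups that are dirty or meet $H$. At each scale they form a fraction at most $\delta=32\eta+3200\eta/\epsilon$. Apply the second part of Lemma 3 at the parallel scales and the first part at the serial scale. At most $36\delta m$ elements have at least a third of their groups marked at some scale. For $\eta_0$ small enough, $\delta\le1/25$ and $36\delta\le\epsilon/4$.

By Lemma 10, every other element with $f_X(a)\le\theta$ passes each scale at which it is tested. So at most $\epsilon m/2$ such elements fail a scale. If the filter stops in step 1, fewer than $\epsilon m/2$ candidates are left in addition. Either way, the call is effective. □

*Proof of Theorem 3(b).* Use this filter in the proof of Theorem 1, and stop after $\log^2n$ runs. With probability $1-o(1)$, all calls are sound and an output is produced. That output is a $(1-1/e-5\epsilon)$-approximation, and we rescale $\epsilon$. □
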